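# A Short Proof of Exact Recovery for Robust Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh (2020) stated that alternating minimization, with Robust Gradient Descent as its regressor, recovers a low-rank matrix from random entries that an adversary corrupts after seeing them. We give a short proof that needs only linear algebra and the matrix Bernstein inequality. Its main tool is a deterministic bound for the Huber Gradient Estimator. The original statement needs a normalization of scale and, for very unbalanced matrices, a corrected threshold, as we show by example. With these repairs, we prove the theorem under weaker conditions on both the sampling rate and the corruption fraction.

## 1 Introduction

### Background

Alternating minimization fits a product $UV^T$ to a partially observed matrix by fixing one factor and finding each row of the other by regression. Since one wrong entry can ruin a least squares fit, Singh [1] proposed a robust regressor instead: the Robust Gradient Descent (RGD) method of Prasad et al. [2]. Its Huber Gradient Estimator is based on the mean estimator of Lai, Rao and Vempala [3]. The main theorem of [1] asserts geometric convergence to the true matrix, even when the corruptions depend on which entries were observed.

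### Related Work

The only earlier argument we know for this theorem is the one in [1]. It has eighteen numbered results and extends the least squares analysis of Jain, Netrapalli and Sanghavi [4]. It also imports the regression guarantee of [2]. That guarantee concerns independent draws from a contaminated distribution, so it does not directly cover an adversary who sees the sample.

We borrow several ideas. Comparing each update with a step of the power method comes from [4] and Hardt [5]. The closest work in technique is that of Li, Liang and Risteski [6] on weighted least squares. They showed that, when the rows of the iterates are bounded, the regressions need only be well conditioned on average, and that a spectral gap ensures this. Our treatment of bad columns is a version of their idea. Our initialization proof combines the thresholding of [7], the Hadamard product estimate of [8] and the clipping argument of [4]. Our estimator bound adapts the interval and ball comparisons of [3], in the spirit of resilience [9].

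Other algorithms for robust completion have their own analyses. Yi et al. [10] study gradient descent with bounded rows, for corruptions that are not adapted to the sample. Wang and Wei [11] study singular value projection through leave-one-out sequences. Neither result covers the algorithm considered here.

### Contributions

We show that the error of the Huber Gradient Estimator is controlled by the few largest uncorrupted gradients, wherever the corruptions lie. This lets us compare RGD directly with the power method. The least squares solution, the $nr\times nr$ block matrices, the coupled estimates for distance and incoherence, and the statistical theory of [2] all drop out. After one concentration lemma, which does not mention the iterates, the convergence proof is deterministic. The tolerated corruption fraction improves from order $r^{-2}$ to order $r^{-3/2}$.

### Paper Organization

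Section 2 fixes the model. Section 3 states the algorithm and theorem and compares them with [1]. Section 4 gives the two steps of the analysis, and Section 5 lists open questions. Appendix A contains the proofs.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms. Rows of $U,V,Y,\dots$ are written as column vectors $u_i,v_j,y_i,\dots$. The notation $\lesssim$ hides an absolute constant.

Let $L^*=U^*\Sigma^*V^{*T}\in\mathbb R^{m\times n}$ be a compact singular value decomposition, where $m\le n$ and $n\ge2$. Its singular values are $\sigma_1^*\ge\dots\ge\sigma_r^*>0$, and $\kappa=\sigma_1^*/\sigma_r^*$.

**Definition 1.** *$L^*$ is $\mu$-incoherent if $\|u_i^*\|\le\mu\sqrt{r/m}$ and $\|v_j^*\|\le\mu\sqrt{r/n}$ for all $i,j$.*

We observe $P_\Omega(M)=P_\Omega(L^*)+S$, where $P_\Omega$ sets the entries outside $\Omega$ to zero.

**Assumption 1.** *$L^*$ has rank $r$ and is $\mu$-incoherent.*

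**Assumption 2.** *$\Omega$ is a Bernoulli($p$) set: it contains each position independently with probability $p$.*

**Assumption 3.** *$S$ is supported on $\Omega$. In every row and column, it is nonzero on at most an $\epsilon$ fraction of the observed positions.*

The support and values of $S$ may depend arbitrarily on $L^*$ and $\Omega$. We do not need the additional lower bound on row and column counts assumed in [1].

## 3 Algorithm and Main Result

**The estimator [2, 3].** The Huber Gradient Estimator first *truncates* its input, keeping a fraction $(1-\epsilon-\xi)(1-\epsilon)$ of the points. We round the number kept upward and break ties arbitrarily.

- In dimension one, it keeps the points of a shortest interval containing that many, and returns their mean.
- In higher dimension, it computes a center $a$ by applying the one-dimensional estimator to each coordinate, and keeps the points nearest to $a$. It then splits the space into the span of the top half of their principal components and its orthogonal complement. It recurses on their projections to the first subspace, averages their projections to the second, and adds the results.

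The slack $\xi$ absorbs sampling fluctuations. In a regression with $N$ samples, each truncation may use any value with $\sqrt{\log n/N}\lesssim\xi\lesssim\sqrt{r\log n/N}$.

**The regressor [2].** Given $N$ pairs $(u_i,M_{ij})$, RGD starts at $\theta^0=0$ and takes $T$ projected steps
$$\theta^{\ell+1}=\Pi_\Theta\Big(\theta^\ell-\nu\,\mathrm{Huber}\big(\{u_i(u_i^T\theta^\ell-M_{ij})\}_i\big)\Big).$$
As in [1], $\nu=2/(\lambda_{\max}+\lambda_{\min})$, where the eigenvalues are those of $N^{-1}\sum_iu_iu_i^T$. We set $\nu=0$ if this is undefined. Every step uses all $N$ pairs, as in the proof of Lemma 13 of [1].

The parameter set $\Theta$ is part of the definition of RGD in [2] and is left unspecified in [1]. We take the ball about zero of radius $20\sigma\mu\sqrt{r/n}$ for rows of $\widehat V$, and of radius $20\sigma\mu\sqrt{r/m}$ for rows of $\widehat U$. Here $\sigma\in[\sigma_1^*,2\sigma_1^*]$ is the algorithm's estimate of $\sigma_1^*$. Theorem 1 also covers $\Theta=\mathbb R^r$ under the fresh-sample assumption of [1].

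**Algorithm 1: Robust alternating minimization**

1. Assign each element of $\Omega$ independently and uniformly to one of the batches $\Omega_0,\dots,\Omega_{2\tau}$.
2. Let $\widehat L=p^{-1}\mathcal{HT}(P_\Omega(M))$, where $\mathcal{HT}$ zeroes the entries of magnitude above $\gamma=4\mu^2r\sigma/\sqrt{mn}$.
3. In the top $r$ left singular vectors of $\widehat L$, zero the entries of magnitude above $2\mu\sqrt{r/m}$. Orthonormalize to get $U^0$.
4. For $t=0,\dots,\tau-1$, perform two *half-steps*:
   - Compute row $j$ of $\widehat V^{t+1}$ by RGD on $\{(u_i^t,M_{ij}):(i,j)\in\Omega_{t+1}\}$, for each $j$. Orthonormalize to get $V^{t+1}$.
   - Compute row $i$ of $\widehat U^{t+1}$ by RGD on $\{(v_j^{t+1},M_{ij}):(i,j)\in\Omega_{\tau+t+1}\}$, for each $i$. Orthonormalize to get $U^{t+1}$.
5. Return $\widehat U^\tau$ and $V^\tau$.

This is the orthonormalized form of the iteration, which is the form analyzed in [1].

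Each batch is a Bernoulli($q$) set, where $q=p/(2\tau+1)$. Because $S$ depends on all of $\Omega$, an iterate may still depend on later batches. The analysis in [1] sets this aside by assuming fresh samples. Precisely, in the *fresh-sample model* each batch is a Bernoulli($q$) set, is independent of all earlier batches and their corruptions, and satisfies Assumption 3. Line 2 then uses $\Omega_0$ and $q$.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Suppose that Assumptions 1–3 hold, $\tau\ge1$, and*
$$\frac p{2\tau+1}\ge C\,\frac{\kappa^4\mu^4r^4\log n}{m},\qquad \epsilon\le\frac c{\kappa\mu^2r^{3/2}}.\tag{1}$$
*Let $T\ge2\tau+18+\log_2(\kappa\sqrt r)$. Then, with probability at least $1-n^{-3}$, the output of Algorithm 1 satisfies*
$$\|L^*-\widehat U^\tau(V^\tau)^T\|_F\le4^{-\tau}\sigma_r^*.$$
*In the fresh-sample model, the same conclusion holds with $\Theta=\mathbb R^r$.*

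**Deriving the theorem of [1].** That theorem asserts error at most $\epsilon'$ after $\tau=\lceil C'\log(\frac{13}{11}\sigma_1^*\sqrt r/\epsilon')\rceil$ rounds, with $T$ sufficiently large, provided that
$$p>C_1\frac{\kappa^2\mu^4r^{2.5}\log n\,\log(r\sigma_1^*/\epsilon')}{m\,\delta_{2r}^2},\qquad \delta_{2r}\le\frac1{12r\kappa},\qquad \epsilon\le\frac1{58^2C_3^2\kappa^2(\sigma_1^*)^2\mu^2r^2}.$$
Here $C_1$ and $C_3$ are sufficiently large constants (see Lemma 5 of [1]), and logarithms are read as at least $1$.

Fix $C'\ge1$. Then $4^{-\tau}\sigma_r^*\le\epsilon'$ and $2\tau+1\lesssim C'\log(r\sigma_1^*/\epsilon')$. The sampling hypothesis therefore gives the first condition in (1), with a factor $\sqrt r$ to spare. If $\sigma_1^*\ge1$, the corruption hypothesis gives the second, with a factor $\kappa\sqrt r$ to spare. So the theorem follows, subject to two necessary repairs.

*Scale.* The proof of Theorem 3 in [1] tacitly uses $\sigma_r^*\ge1$, which is stronger than our $\sigma_1^*\ge1$. With no normalization, the statement is false. Take $L^*=\pm\mathbf 1\mathbf 1^T/(58C_3\sqrt{mn})$. The printed bound permits $\epsilon=1$, so the adversary can zero every observation and hide the sign. Condition (1) is scale invariant.

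*Threshold.* In [1], the denominator of $\gamma$ is $m$. Our proof works for that choice too when $n\lesssim m$, which Lemma 7 of [1] tacitly assumes. For $n\gg m$, that choice fails. Fix $\epsilon>0$, let $m$ be large, and take $n=m^3$, $p=1$ and
$$L^*=\mathbf 1\mathbf 1^T/\sqrt{mn},\qquad S=(e_1-e_2)z^T/m,$$
where $z\in\{0,\pm1\}^n$ has sum zero and $2\lfloor\epsilon n/2\rfloor$ nonzero entries. No entry is thresholded. The row and column spaces of $S$ are orthogonal to those of $L^*$, and $\|S\|\sim\sqrt{2\epsilon m}>1$. The top left singular vector is therefore $(e_1-e_2)/\sqrt2$, and line 3 erases it.

## 4 Analysis

Fix $\alpha=10^{-4}$ and put
$$\zeta=\sqrt{\frac{\log n}{qm}}\le\frac1{\sqrt C\,\kappa^2\mu^2r^2}.\tag{2}$$
Constants hidden by $\lesssim$ do not depend on $C$ or $c$. We take $C$ large and $c$ small relative to them.

**Definition 2.** *For $U\in\mathbb R^{m\times r}$ with orthonormal columns, let $\rho(U)=\|(I-UU^T)L^*\|_F$. Call $U$ admissible if*
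$$\rho(U)\le\alpha\sigma_r^*\qquad\text{and}\qquad\max_i\|u_i\|\le80\kappa\mu r/\sqrt m.$$
*For right factors, replace $L^*$ by $L^{*T}$ and $m$ by $n$.*

For admissible $U$, write $U=U^*Q+Y$ with $Q=U^{*T}U$. Both $\|Y\|_F^2$ and $\|(I-UU^T)U^*\|_F^2$ equal $r-\|Q\|_F^2$. Together with $\|Q\|\le1$, this gives
$$\|Y\|_F\le\rho(U)/\sigma_r^*\le\alpha,\qquad \sigma_{\min}(Q)\ge1-\alpha,\qquad \|u_i-y_i\|\le\mu\sqrt{r/m}.\tag{3}$$
In particular, $\|y_i\|\lesssim\kappa\mu r/\sqrt m$.

The next two statements hold deterministically on the sampling event of Lemma 5.

**Lemma 2.** *$U^0$ is admissible.*

**Theorem 3.** *For every admissible $U$ and every batch, the matrix $\widehat V$ computed in a half-step satisfies*
$$\|\widehat V-L^{*T}U\|_F\le\tfrac15\rho(U)+2^{-T}\|L^*\|_F.$$
*The same holds with rows and columns exchanged.*

The target $L^{*T}U$ spans exactly the column space of $V^*$, so Theorem 3 halves our bound on $\rho$ at each half-step. To prove it, we call a column good if its sampled rows carry little of the mass of $Y$. On a good column, each RGD step contracts toward the target up to a small additive error. The spectral gap of the batch shows that few columns are bad, and the radius of $\Theta$ limits their cost.

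## 5 Future Work

Our proof uses either a bounded parameter set or fresh samples. We do not know whether both can be dropped. It would also be interesting to reach corruption fractions of order $1/(\mu^2r)$. The main loss is a factor $\sqrt r$ in the initialization, where we pass from the operator norm to the Frobenius norm.

## A Appendix

For a batch $\Gamma$ and a vector $z\in\mathbb R^m$, define
$$\Gamma_j=\{i:(i,j)\in\Gamma\},\qquad Z_{ij}=q^{-1}\mathbf 1_{(i,j)\in\Gamma}-1,\qquad |z|_j^2=q^{-1}\sum_{i\in\Gamma_j}z_i^2.$$

### Proof of Theorem 1

*Proof.* Work on the event of Lemma 5, and let $\rho_s=2^{-s}\alpha\sigma_r^*$. We show that the factor entering half-step $s=0,\dots,2\tau-1$ is admissible and has $\rho\le\rho_s$. Lemma 2 is the case $s=0$.

By symmetry, suppose the factor is $U$, and put $W=L^{*T}U=V^*\Sigma^*Q$. The choice of $T$ gives $2^{-T}\|L^*\|_F\le\rho_s/20$. Hence $\|\widehat V-W\|_F\le\rho_s/4$ by Theorem 3, and $\sigma_{\min}(\widehat V)\ge\sigma_r^*/2$ by (3).

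The rows of $\widehat V$ lie in $\Theta$, so its orthonormalization $V$ has rows of norm at most $80\kappa\mu\sqrt{r/n}$. Since $L^{*T}=WQ^{-1}U^{*T}$ and $(I-VV^T)\widehat V=0$,
$$\rho(V)=\|(I-VV^T)(W-\widehat V)Q^{-1}\|_F\le\rho_s/2.$$
This completes the induction. Moreover,
$$\|L^*-U\widehat V^T\|_F\le\rho(U)+\|W-\widehat V\|_F\le2\rho_s.$$
The transposed form of this bound at $s=2\tau-1$ proves the first claim. The claim for $\Theta=\mathbb R^r$ is proved after Theorem 3. □

### Proof of Lemma 2

*Proof.* We apply Lemma 5 to $\Omega$, with $Z$ defined from $\Omega$ and $p$. In the fresh-sample model, use $\Omega_0$ and $q$ instead.

Since $|L^*_{ij}|\le\sigma_1^*\mu^2r/\sqrt{mn}\le\gamma$, thresholding changes no uncorrupted entry. Thus
$$\widehat L-L^*=Z\circ L^*+p^{-1}S',$$
where $\circ$ is the entrywise product, $S'$ is supported on the corruptions, and $|S'_{ij}|\le2\gamma$. For unit vectors $x,y$,
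$$x^T(Z\circ L^*)y=\big\langle\operatorname{diag}(x)U^*\Sigma^*,\;Z\operatorname{diag}(y)V^*\big\rangle\le\|Z\|\,\sigma_1^*\mu^2r/\sqrt{mn}.$$
The norm of $S'$ is at most the geometric mean of its largest absolute row sum and largest absolute column sum. By Lemma 5(b,c), this is $\lesssim\gamma(\epsilon+\zeta)p\sqrt{mn}$. With Lemma 5(a), we obtain
$$\delta:=\|\widehat L-L^*\|\lesssim(\epsilon+\zeta)\mu^2r\sigma_1^*.$$
By (1) and (2), $5\sqrt r\,\delta\le\alpha\sigma_r^*$.

Let $\bar U\bar\Sigma\bar V^T$ be the rank-$r$ truncated singular value decomposition of $\widehat L$. Weyl's inequality gives $\sigma_{\min}(\bar\Sigma)\ge\sigma_r^*/2$ and $\|L^*-\bar U\bar\Sigma\bar V^T\|\le2\delta$. This difference has rank at most $2r$, so its Frobenius norm is at most $3\sqrt r\,\delta$.

Let $X$ be $\bar U$ after its large entries are zeroed, and let $E=(I-U^*U^{*T})\bar U$. Entries of $\bar U-E$ have magnitude at most $\mu\sqrt{r/m}$. Each zeroed entry is therefore at most twice the corresponding entry of $E$ in magnitude. As $\bar\Sigma$ is diagonal,
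$$\|(\bar U-X)\bar\Sigma\|_F\le2\|E\bar\Sigma\|_F=2\|(I-U^*U^{*T})(\widehat L-L^*)\bar V\|_F\le2\sqrt r\,\delta.$$
It follows that $\sigma_{\min}(X)\ge1/2$ and
$$\rho(U^0)\le\|L^*-X\bar\Sigma\bar V^T\|_F\le5\sqrt r\,\delta\le\alpha\sigma_r^*.$$
Rows of $X$ have norm at most $2\mu r/\sqrt m$, so rows of $U^0$ have norm at most $4\mu r/\sqrt m$. □

### Proof of Theorem 3

*Proof.* Put $\rho=\rho(U)$, $W=L^{*T}U$ and $F=(I-UU^T)U^*\Sigma^*$. Then $\|F\|_F=\rho$, $U^TF=0$, and the residual is
$$R=L^*-UW^T=FV^{*T}.$$
Write $L_j^*$ and $R_j$ for the $j$th columns of $L^*$ and $R$. Since $\|w_j\|\le\|L_j^*\|\le\sigma_1^*\mu\sqrt{r/n}$, we have $w_j\in\Theta$. Define
$$g_j=q^{-1}\sum_{i\in\Gamma_j}u_iR_{ij},\qquad h_j=q^{-1}\sum_{i\in\Gamma_j}\|y_i\|^2.$$
Call column $j$ *good* if $h_j\le4\alpha^2$, and *bad* otherwise.

**Step 1: few points are discarded.** Let $N=|\Gamma_j|$, let $f=1.2\epsilon N+C_0\log n$ be the corruption bound of Lemma 5(c), and put $k=\lfloor\alpha^2qm/(\mu^2r)\rfloor<N/2$.

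A truncation of all $N$ points discards at least $(1.9\epsilon+\xi/2)N-1$ of them. This is at least $3f/2$, because $\xi N\gtrsim\sqrt{N\log n}\gtrsim\sqrt C\log n$. The recursion has at most $1+\lceil\log_2r\rceil\lesssim\sqrt r$ levels, so the total number discarded along it is
$$\lesssim\sqrt r\,(\epsilon+\sqrt r\,\zeta)\,qm\le(c+C^{-1/2})\frac{qm}{\mu^2r}.$$
This total is therefore at most $k$, as is the number discarded in any coordinatewise truncation. So Lemma 4 applies with these $f$ and $k$.

**Step 2: good columns.** Let $j$ be good. Then $|Yx|_j\le2\alpha\|x\|$ for all $x$, so (3) and Lemma 5(b) give
$$(1-4\alpha)\|x\|\le|Ux|_j\le(1+4\alpha)\|x\|.\tag{4}$$
Thus the eigenvalues of $B=q^{-1}\sum_{i\in\Gamma_j}u_iu_i^T$ lie within $9\alpha$ of $1$. The step size is $\nu=\eta N/q$, where $\eta=2/(\lambda_{\max}(B)+\lambda_{\min}(B))$. In particular, $\eta\le2$ and $\|I-\eta B\|\le1/4$.

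Let $\Delta=\theta^\ell-w_j$ and $d=U\Delta-R_j$. The uncorrupted gradients are $x_i=u_id_i$, and $\nu$ times their mean is $\eta(B\Delta-g_j)$. For any set $J\subseteq\Gamma_j$ of size $k$, Cauchy–Schwarz, (3) and (4) give
$$q^{-1}\sum_{i\in J}\|x_i\|\le\Big(\sqrt{\tfrac{k\mu^2r}{qm}}+\sqrt{h_j}\Big)|d|_j\le3\alpha\big(2\|\Delta\|+|R_j|_j\big).$$
By Lemma 4, using the Huber estimate in place of the uncorrupted mean changes the step by at most $65\eta$ times this bound. Projection onto $\Theta$ does not increase the distance to $w_j$. Hence
$$\begin{aligned}\|\theta^{\ell+1}-w_j\|&\le\tfrac14\|\Delta\|+2\|g_j\|+390\alpha\big(2\|\Delta\|+|R_j|_j\big)\\&\le\tfrac12\|\Delta\|+2\|g_j\|+\tfrac1{20}|R_j|_j.\end{aligned}$$
Iterating from $\theta^0=0$ gives, with or without the projection,
$$\|\theta^\ell-w_j\|\le2^{-\ell}\|w_j\|+4\|g_j\|+\tfrac1{10}|R_j|_j\qquad\text{for all }\ell.\tag{5}$$

**Step 3: summing over columns.** The rows of $R$ lie in the column space of $V^*$. Summing the row version of Lemma 5(b) therefore gives
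$$\sum_j|R_j|_j^2=q^{-1}\sum_{(i,j)\in\Gamma}R_{ij}^2\le(1+\alpha)\rho^2.$$
For any matrices $A_1,\dots,A_m$ of a common size, Lemma 5(a) applied entry by entry gives
$$\sum_j\Big\|\sum_iZ_{ij}A_i\Big\|_F^2\lesssim\zeta^2mn\sum_i\|A_i\|_F^2.\tag{6}$$
We use this twice. First, $\sum_iu_if_i^T=U^TF=0$, so $g_j=\big(\sum_iZ_{ij}u_if_i^T\big)v_j^*$. Consequently
$$\sum_j\|g_j\|^2\lesssim\frac{\mu^2r}n\,\zeta^2mn\,\max_i\|u_i\|^2\rho^2\lesssim\zeta^2\kappa^2\mu^4r^3\rho^2.$$
Second, a bad column has $\sum_iZ_{ij}\|y_i\|^2=h_j-\|Y\|_F^2>3\alpha^2$. By (6) and (3), the number of bad columns is
$$\lesssim\zeta^2mn\sum_i\|y_i\|^4\lesssim\zeta^2n\kappa^2\mu^2r^2(\rho/\sigma_r^*)^2.$$
Both $\widehat v_j$ and $w_j$ lie in $\Theta$, so $\|\widehat v_j-w_j\|^2\lesssim(\sigma_1^*)^2\mu^2r/n$. The bad columns thus contribute $\lesssim\zeta^2\kappa^4\mu^4r^3\rho^2$ to $\|\widehat V-W\|_F^2$.

Combining these bounds with (5) for the good columns yields
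$$\|\widehat V-W\|_F\le2^{-T}\|L^*\|_F+\tfrac19\rho+O(\zeta\kappa^2\mu^2r^{3/2})\,\rho.$$
By (2), the last term is at most $\rho/20$. The proof for the other factor is the same, since $qn\ge qm$. □

### Proof of Theorem 1 with $\Theta=\mathbb R^r$

*Proof.* Run the projected algorithm in the fresh-sample model. At a given half-step, condition on the past, and suppose $U$ is admissible. Apply Theorem 6 to $h_j-\|Y\|_F^2=\sum_iZ_{ij}\|y_i\|^2$, with $b,v\lesssim\kappa^2\mu^2r^2/(qm)$. Except with probability $n^{-8}$, this sum is $O(\zeta\kappa\mu r)\le\alpha^2$. So, with probability at least $1-n^{-3}$, the event of Lemma 5 holds and no half-step has a bad column or row.

For a good column, (4) and Lemma 5(b) give
$$|R_j|_j\le|L_j^*|_j+|Uw_j|_j\le3\|L_j^*\|,\qquad \|g_j\|\le(1+4\alpha)|R_j|_j\le4\|L_j^*\|.$$
By (5), every unprojected iterate has norm at most $19\|L_j^*\|$ and so lies in the ball. The projected and unprojected algorithms therefore coincide. □

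### Supporting Results

**Lemma 4.** *(Estimator error) Let $x_1,\dots,x_N\in\mathbb R^r$, and let $\tilde x_i=x_i$ for all but at most $f$ indices, where $f>0$. Let $k<N/2$ be an integer. Run the Huber Gradient Estimator on the $\tilde x_i$. Suppose that each truncation of all $N$ points discards between $3f/2$ and $k$ of them, and that at least $N-k$ points survive the whole recursion. If $\Phi$ is the sum of the $k$ largest norms $\|x_i\|$, then*
$$\Big\|\mathrm{Huber}(\{\tilde x_i\})-\frac1N\sum_ix_i\Big\|\le\frac{65\,\Phi}N.$$

*Proof.* Note that $N^{-1}\sum_i\|x_i\|\le\Phi/k$. Put $t=2\Phi/f$. At most $f/2$ of the $x_i$ have norm above $t$, so at least $N-3f/2$ of the $\tilde x_i$ have norm at most $t$. We first show that every survivor of the first truncation has norm at most $15t$.

Fix a coordinate $e$, and let $t_e=(2/f)\sum_i|x_{ie}|$. By Markov's inequality, $[-t_e,t_e]$ contains at least $N-3f/2$ of the values $\tilde x_{ie}$. The interval chosen by the estimator is therefore no longer than this one. The two intervals meet, since each contains more than half of the values. So the chosen interval lies in $[-3t_e,3t_e]$, and the center satisfies
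$$|a_e|\le\frac2N\Big(\sum_i|x_{ie}|+3ft_e\Big)=\frac{14}N\sum_i|x_{ie}|.$$
The triangle inequality, applied to the vectors $(|x_{ie}|)_e$, gives $\|a\|\le14\Phi/k\le7t$. The ball of radius $8t$ about $a$ thus contains at least $N-3f/2$ input points. Every survivor lies in this ball, and so has norm at most $15t$. If $r=1$, the interval argument with $t$ in place of $t_e$ gives the bound $3t$ directly.

Let $I_1\supseteq I_2\supseteq\cdots$ be the sets of survivors at successive levels. The output is $\sum_\ell P_\ell\operatorname{mean}_{i\in I_\ell}\tilde x_i$, where the $P_\ell$ are mutually orthogonal projections summing to the identity. We can write it as
$$\frac1N\sum_iA_i\tilde x_i,\qquad A_i=\sum_{\ell:\,i\in I_\ell}\frac N{|I_\ell|}P_\ell.$$
Here $0\preceq A_i\preceq2I$, and $A_i=0$ for $i\notin I_1$. If $i$ survives every level, then $\|A_i-I\|\le2k/N$. For the at most $k$ other indices, $\|A_i-I\|\le1$. Now $N$ times the error vector equals
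$$\sum_i(A_i-I)x_i+\sum_{i:\,\tilde x_i\ne x_i}A_i(\tilde x_i-x_i).$$
The first sum has norm at most $2\Phi+\Phi$. The second has norm at most $2(15tf+\Phi)=62\Phi$. □

**Lemma 5.** *(Sampling) There is an absolute constant $C_0$ such that, under (1), the following hold with probability at least $1-n^{-4}$ for every batch $\Gamma$ and column $j$, where $N=|\Gamma_j|$.*

*(a) $\|Z\|\lesssim\zeta\sqrt{mn}$.*

*(b) $|N-qm|\le\alpha qm$, and $(1-\alpha)\|z\|^2\le|z|_j^2\le(1+\alpha)\|z\|^2$ for all $z$ in the column space of $U^*$.*

*(c) At most $1.2\epsilon N+C_0\log n$ entries of $\Gamma$ in column $j$ are corrupted.*

*On the same event, (b) and (c) hold for rows, with $n,V^*$ in place of $m,U^*$. In the partition model, all these statements also hold for $\Omega$, with $p$ in place of $q$.*

*Proof.* Apply Theorem 6 to the following sums.

- For (a), use $\sum_{i,j}Z_{ij}e_ie_j^T$, with $b\le1/q$ and $v\le n/q$.
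- For (b), use $\sum_iZ_{ij}/m$ and $\sum_iZ_{ij}u_i^*u_i^{*T}$. Both have $b,v\le\mu^2r/(qm)$, so their norms are $O(\zeta\mu\sqrt r)\le\alpha$.

The same bounds apply to rows and to $\Omega$.

Part (c) is Assumption 3 for $\Omega$ and for fresh batches. For a batch of the partition, condition on $\Omega$ and $S$. The number of corruptions it receives in column $j$ is binomial, with some mean $\beta$. By Theorem 6, this number is at most
$$\beta+O(\sqrt{\beta\log n}+\log n)\le1.1\beta+C_0\log n.$$
When the counts in (b) hold, Assumption 3 gives $\beta\le\epsilon(1+\alpha)pm\cdot q/p\le1.01\epsilon N$. Rows are handled in the same way.

Since $2\tau+1\le n$ by (1), we have used $O(n^2)$ events, each failing with probability at most $n^{-8}$. Condition (1) also forces $n$ to be large, so a union bound finishes the proof. □

**Theorem 6.** *(Matrix Bernstein, Theorem 1.6 of [12]) Let $X_i$ be finitely many independent, mean-zero $d_1\times d_2$ random matrices with $\|X_i\|\le b$. Put $v=\max\{\|\sum_i\mathbb EX_iX_i^T\|,\|\sum_i\mathbb EX_i^TX_i\|\}$. Then, for all $t>0$,*
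$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
*In particular, if $d_1,d_2\le n$, then $\|\sum_iX_i\|\lesssim\sqrt{v\log n}+b\log n$ with probability at least $1-n^{-8}$.*
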